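\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\1{\mathbf{1}}
\def\MSE{\mathrm{MSE}}
\def\MISE{\mathrm{MISE}}

\title{The trade-off between pointwise and integrated rates\\ in nonparametric deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deconvolution in $\R^d$ when the Fourier transforms of the density and of the noise decay with exponential orders $r$ and $s$. The noise is known, its characteristic function satisfies a derivative condition, and it is radial if $d\ge2$ and $s>1$. We prove that one estimator can attain both the integrated minimax rate and, uniformly in the point, the pointwise minimax rate if and only if $r\neq s$, or $d=1$ and $s\ge1$. In the other cases we find the order of the whole trade-off. If $r=s>0$, integrated optimality then costs a power of $\ln\ln n$ at points, and pointwise optimality costs a power of $\ln n$ in integrated risk. We also determine the pointwise minimax rate for $d\ge2$ and $r\ge s>1$, which the spherical spectral cut-off misses by a power of $\ln n$.

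\medskip
\noindent{\bf Résumé. Compromis entre vitesses ponctuelle et intégrée en déconvolution.}
Pour un bruit connu vérifiant une condition de dérivabilité, et radial si $d\ge2$ et $s>1$, nous déterminons quand un même estimateur atteint les deux vitesses minimax, ainsi que l'ordre de la perte dans le cas contraire.
\end{abstract}

\section*{Version française abrégée}

Les fenêtres utilisées par Lacour \cite{L} pour le risque intégré (MISE) et pour le risque ponctuel (MSE) sont en général différentes. Nous cherchons si un seul estimateur, linéaire ou non, peut convenir aux deux risques, le second étant pris uniformément en $x\in\R^d$. Le bruit vérifie les hypothèses N1--N3 ci-dessous.

La réponse est positive si et seulement si $r\ne s$, ou bien $d=1$ et $s\ge1$ (théorème \ref{dicho}). Dans les autres cas, pour $r=s>0$, l'optimalité du MISE coûte un facteur $(\ln\ln n)^{a/(a+b)}$ sur le MSE, et ce facteur est atteint. Le théorème \ref{front} donne les compromis intermédiaires. Pour $d\ge2$ et $r\ge s>1$, la troncature spectrale sphérique n'atteint pas la vitesse ponctuelle minimax. Un noyau corrigé, nul à l'origine, y parvient (théorème \ref{rates}).

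\section{Introduction}

Suppose that we observe
$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n,$$
in $\R^d$, the $2n$ variables on the right being independent. The $\varepsilon_i$ have a known density $f$, and the common density $g$ of the $X_i$ is to be estimated. Write $u^*(t)=\int e^{it\cdot x}u(x)dx$ and
$$q(t)=(1+|t|^2)^{-\gamma/2}e^{-b|t|^s},\qquad w(t)=(1+|t|^2)^{\delta/2}e^{a|t|^r},$$
for $t$ a vector or a real number. Here $a,b>0$, $r,s\ge0$ and $\gamma,\delta\in\R$, with $\gamma>0$ if $s=0$ and $\delta>d/2$ if $r=0$. The assumptions on the noise are:
\begin{description}
\item[N1.] $k_0q\le|f^*|\le k_1q$ on $\R^d$, for some $k_0,k_1>0$.
\item[N2.] Outside some ball, $f^*$ is of class $C^d$ and $|\partial^\alpha f^*(t)|\le k_2|t|^{|\alpha|(s-1)_+}q(t)$ for $|\alpha|\le d$.
\item[N3.] If $d\ge2$ and $s>1$, then $f$ is radial.
\end{description}
They hold for isotropic Gaussian and stable laws, and for Laplace and gamma laws on $\R$. For a given $L>0$, the density $g$ lies in
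$$\A=\Big\{g\text{ continuous probability density on }\R^d:\ \int|g^*|^2w^2\le L\Big\}.$$
An estimator $\hat g$ is a measurable function of $x$ and of the data. Its risks are
$$\MISE(\hat g)=\sup_{g\in\A}\E_g\|\hat g-g\|_2^2,\qquad
\MSE_x(\hat g)=\sup_{g\in\A}\E_g|\hat g(x)-g(x)|^2,$$
and $\MSE(\hat g)=\sup_x\MSE_x(\hat g)$. We call $\hat g$ linear if $\hat g(x)=n^{-1}\sum_ik(x,Y_i)$ for some function $k$.

For $d=1$, Lacour \cite{L} made the rates of the kernel estimator explicit for both risks and all $(r,s)$. Her bandwidth equation contains an exponent which depends on the risk, so the two rates belong in general to two different estimators. We ask whether the result can be improved so that one estimator has both. The supremum over $x$ is part of the question: the bounds in \cite{L} are uniform in $x$, and changing an estimator at one point does not affect its MISE.

Lower bounds for a single risk go back to Fan \cite{F} for densities of finite smoothness. For supersmooth densities and noise on $\R$, see \cite{T0} for $r=s=1$, \cite{BT} for $r<s$, \cite{BC} for the pointwise risk with $r\ge s$ and $s\le1$, and \cite{KS} for the polynomial exponent over Gaussian mixtures. Anisotropic multivariate problems are treated in \cite{CL}.

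Two works are close to our question. Butucea and Tsybakov \cite{BT} proved that one kernel estimator is sharp minimax for both risks when $d=1$ and $0<r<s\le2$. Cai, Low and Zhao \cite{CLZ} proved, for Besov balls and without convolution, that global optimality costs a logarithmic factor at points when the two minimax rates differ. We borrow their idea of finding points where the risk is small and applying there an inequality of the type of Brown and Low \cite{BL}. Our case $r=s=0$ is the counterpart of their theorem.

Under N1--N3, this Note answers the question for all $r$, $s$ and $d$, and gives the order of the trade-off when there is one. Whether the two rates differ turns out not to be the criterion. For $d\ge2$ and $r\ge s>1$, which includes Gaussian noise, the pointwise minimax rate has to be found first, and this calls for a new kernel.

The constants in $\lesssim$ and $\asymp$, and the constants $c,C>0$, may depend on $d$, $f$ and $\A$. Inequalities are meant for large values of $n$, $\nu$ or $T$.

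\section{Estimators and preliminary results}

\subsection{Estimators}

For a cut-off $T$ (the inverse of the bandwidth), put
$$R=R(T)=T^{(s-1)_+},\qquad B(T)=\frac{T^{d-r}}{w(T)^2},\qquad V(T)=\frac{T^{d-s}}{R^d\,q(T)^2}.$$
The spherical cut-off estimator $\hat g^{\,0}_T$ is $n^{-1}\sum_iK(x-Y_i)$ with $K^*(t)=\1_{\{|t|\le T\}}/f^*(t)$. If $d=1$ or $s\le1$, we set $\hat g_T=\hat g_T^{\,0}$.

If $d\ge2$ and $s>1$, write $f^*(t)=F(|t|)$ and $M=\lfloor d/2\rfloor$. We then define $\hat g_T$ by the same formula with $K^*(t)=H(|t|)$, where
$$H(\rho)=\frac{\1_{\{\rho\le T\}}}{F(\rho)}+\rho^{1-d}P\big(R(\rho-T)\big)\1_{\{T<\rho\le T+1/R\}}$$
and $P$ is the polynomial of degree less than $M$ such that
\begin{equation}\label{mom}
\int_0^\infty H(\rho)\rho^{d-1}(\rho-T)^l\,d\rho=0,\qquad 0\le l<M.
\end{equation}
For $d=2$ or $3$, this just says that $K(0)=0$. The spherical cut-off kernel has a high peak at the origin, which inflates the pointwise variance. The added shell removes the peak and leaves the order of the bias bound unchanged.

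\begin{proposition}\label{up}
Assume N1 and N3. Let $K$ be the kernel of $\hat g_T$ and $\beta=\E_g\hat g_T-g$. Uniformly in $g\in\A$ and $x\in\R^d$,
$$\|\beta\|_2^2\lesssim w(T)^{-2},\qquad \|\beta\|_\infty^2\lesssim B(T),$$
$$\|K\|_2^2\lesssim R^dV(T),\qquad \E_gK(x-Y_1)^2\lesssim V(T),\qquad \|K\|_\infty^2\lesssim T^dV(T).$$
Hence $\MISE(\hat g_T)\lesssim w(T)^{-2}+R^dV(T)/n$ and $\MSE(\hat g_T)\lesssim B(T)+V(T)/n$.
\end{proposition}

For $d=1$ these two risk bounds are those of \cite{BT}, recalled in \cite[Proposition 2.1]{L}.

\subsection{Rates of convergence}

For large real $\nu$, let $U_\nu$ and $T_\nu$ be the largest cut-offs which balance the two terms of each bound, and let $\varphi_\nu$ and $\psi_\nu$ be the resulting rates:
\begin{equation}\label{bal}
\varphi_\nu=w(U_\nu)^{-2}=\frac{U_\nu^{d-s}}{\nu\,q(U_\nu)^2},\qquad\quad
\psi_\nu=B(T_\nu)=\frac{V(T_\nu)}{\nu}.
\end{equation}
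For large $T$ the bias terms decrease and the variance terms increase. For large $\rho$,
\begin{equation}\label{der}
(\ln w)'(\rho)\asymp\rho^{r-1},\qquad -(\ln q)'(\rho)\asymp\rho^{s-1}.
\end{equation}

Suppose that $r\ne s$ and $\ln\nu=\ln n+O(\ln\ln n)$. Each of $U_n,T_n,T_\nu$ is of order $(\ln n)^{1/(r\vee s)}$ and solves $2\ln(w/q)=\ln n+O(\ln\ln n)$. By \eqref{der}, any two of them, $T$ and $T'$, satisfy $|T-T'|\lesssim T^{1-r\vee s}\ln T=o(T^{1-r\wedge s})$. Therefore
\begin{equation}\label{off}
T\sim T',\qquad q(T)\sim q(T')\ \text{ if }r>s,\qquad w(T)\sim w(T')\ \text{ if }r<s.
\end{equation}

Suppose now that $r=s$. Table \ref{tab} defines $\theta\in(0,1)$, $R_n$ and $N_n$, and gives the order of $\varphi_n$, with $\xi=[2\delta b+(s-2\gamma-d)a]/[(a+b)s]$.

\begin{table}[h]
$$\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
 & r=s=0 & 0<r=s\le1 & r=s>1\\ \hline
\theta & (2\delta-d)/(2\delta+2\gamma) & a/(a+b) & a/(a+b)\\
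R_n & 1 & 1 & (\ln n)^{1-1/s}\\
N_n & n^{d/(2\delta+2\gamma+d)} & (\ln n)^{(d-s)/s} & (\ln n)^{d-1}\\
\varphi_n & n^{-2\delta/(2\delta+2\gamma+d)} & n^{-\theta}(\ln n)^{-\xi} & n^{-\theta}(\ln n)^{-\xi}\\ \hline
\end{array}$$
\caption{The case $r=s$.}\label{tab}
\end{table}

\noindent We have
\begin{equation}\label{link}
N_n\asymp U_n^{d-s}R_n^d,\qquad R_n^d\,\psi_n\asymp N_n^{1-\theta}\varphi_n,\qquad N_n=o(\sqrt n),
\end{equation}
and, uniformly in $1\le\ell\le\sqrt n$,
\begin{equation}\label{scale}
\psi_{n/\ell}\asymp\ell^\theta\psi_n,\qquad R(T_{n/\ell})\asymp R_n .
\end{equation}
For $s=0$, all this follows by solving \eqref{bal}. For $s>0$, both $U_\nu$ and $T_\nu$ are of order $(\ln\nu)^{1/s}$. Each rate in \eqref{bal} equals its bias term to the power $1-\theta$ times its variance term to the power $\theta$. The exponentials cancel in this product, which gives the formulas.

One may think of $N_n$ as the number of coefficients needed to describe, on a ball of radius $R_n$, the frequencies near the cut-off. It equals $1$ if $d=1$ and $s\ge1$, and tends to infinity otherwise.

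\section{Results}

Let $\mathcal R_n=\inf_{\hat g}\MISE(\hat g)$. We first treat the two risks separately.

\begin{theorem}\label{rates}
Assume N1--N3.
\begin{itemize}
\item[(i)] $\mathcal R_n\asymp\varphi_n$ and $\inf_{\hat g}\MSE(\hat g)\asymp\psi_n$.
\item[(ii)] If $d\ge2$ and $r\ge s>1$, then, with $\theta=1$ when $r>s$,
$$\inf_{T>0}\MSE(\hat g^{\,0}_T)\gtrsim\psi_n(\ln n)^{\theta(d-1)(s-1)/r}.$$
\end{itemize}
\end{theorem}

The new rate here is $\psi_n$ in the range of (ii). The others are the usual rates of the cut-off estimator, and we prove their lower bounds only to keep the text self-contained. For $d=1$ and $r=s>1$, $\psi_n$ is smaller by a factor $(\ln n)^{1-1/s}$ than the bound displayed in \cite[Theorem 3.1]{L}, although it follows from Proposition 2.1 there.

The main result is the following.

\begin{theorem}\label{dicho}
Assume N1--N3.
\begin{itemize}
\item If $r\ne s$, or if $d=1$ and $r=s\ge1$, one of the estimators $\hat g_T$ has both $\MISE\lesssim\varphi_n$ and $\MSE\lesssim\psi_n$.
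\item If $r=s$, and $d\ge2$ or $s<1$, no estimator has both properties. More precisely, for every sequence of estimators,
\begin{align}
\MISE(\hat g)\lesssim\varphi_n\ &\Longrightarrow\ \MSE(\hat g)\gtrsim\psi_n(\ln N_n)^\theta,\label{a}\\
\MISE(\hat g)\lesssim\varphi_n,\ \hat g\text{ linear}\ &\Longrightarrow\ \MSE(\hat g)\gtrsim\psi_nN_n^\theta,\label{b}\\
\MSE(\hat g)\lesssim\psi_n\ &\Longrightarrow\ \MISE(\hat g)\gtrsim\varphi_nN_n^{1-\theta},\label{c}
\end{align}
the constant on the right depending on the one on the left. Each of the three bounds is attained. In \eqref{a} this is possible even with $\MISE(\hat g)=(1+o(1))\mathcal R_n$.
\end{itemize}
\end{theorem}

In the setting of \cite[Theorem 3.1]{L}, the two rates are thus incompatible exactly when $r=s<1$. Keeping the integrated rate then multiplies the pointwise one by $(\ln\ln n)^{a/(a+b)}$.

For Gaussian noise with $r=2$ and $\delta=0$, the rates are
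$$\varphi_n\asymp n^{-\theta}(\ln n)^{\theta(d-2)/2},\qquad \psi_n\asymp n^{-\theta}(\ln n)^{(d-2-d\theta)/2}.$$
They are compatible only for $d=1$, where they differ. For $d=3$ and $b=3a$ they coincide, and still no estimator attains both.

The last theorem describes the intermediate cases. Given an estimator $\tilde g$ and $\ell\ge1$, let $\tilde g^{[\ell]}(x)$ be the point closest to $\tilde g(x)$ in the interval
$$\big[\hat g_T(x)-C_0\sqrt{\psi_{n/\ell}},\ \hat g_T(x)+C_0\sqrt{\psi_{n/\ell}}\big],\qquad T=T_{n/\ell},$$
where $C_0$ is fixed in Section \ref{pfront}. This is a limited translation rule in the spirit of Efron and Morris \cite{EM}.

\begin{theorem}\label{front}
Assume N1--N3 and $r=s$. There are $c,C>0$ such that (i) and (ii) hold for large $n$ and all $1\le\ell\le\sqrt n$.
\begin{itemize}
\item[(i)] For every estimator $\hat g$ and every ball of radius $R_n$, we have $\MSE_x(\hat g)\ge c\,\ell^\theta\psi_n$ at all points $x$ of the ball outside a set of measure at most $Ce^\ell\,\MISE(\hat g)/\psi_n$. If $\hat g$ is linear, $e^\ell$ can be replaced by $\ell^{1-\theta}$.
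\item[(ii)] For every estimator $\tilde g$, we have $\MSE(\tilde g^{[\ell]})\le C\ell^\theta\psi_n$ and, for all $g\in\A$,
$$\E_g\|\tilde g^{[\ell]}-g\|_2^2\le\E_g\|\tilde g-g\|_2^2+Ce^{-\ell}R_n^d\psi_n .$$
\item[(iii)] For each fixed $\epsilon>0$, uniformly in $\eta\ge(1+\epsilon)\mathcal R_n$,
$$\inf\big\{\MSE(\hat g):\MISE(\hat g)\le\eta\big\}\asymp\psi_n\Big[\ln\Big(2+\frac{R_n^d\psi_n}{\eta}\Big)\Big]^\theta .$$
\end{itemize}
\end{theorem}

By (i) with $\ell=\frac{1-\theta}2\ln N_n$, the loss in \eqref{a} occurs on all but a vanishing fraction of any ball of radius $R_n$. This radius is $1$ for $s\le1$, and grows like a power of $\ln n$ for $s>1$. If $\hat g$ is translation equivariant, $\MSE_x(\hat g)$ does not depend on $x$, so the loss occurs at every point. We do not determine exact constants.

\section{Proofs}

\subsection{Proof of Proposition \ref{up}}

We first show that
\begin{equation}\label{flat}
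\|K\|_\infty^2\lesssim V(T)\qquad\text{if }s>1.
\end{equation}
By \eqref{der}, $q(T)/q(\rho)\le e^{-cR(T-\rho)}$ for $T/2\le\rho\le T$. Since $q(\rho)\ge q(T/2)$ for $\rho\le T/2$, this extends to $0\le\rho\le T$ with a smaller $c$. So, for each fixed $l\ge0$,
\begin{equation}\label{edge}
\int_0^T\frac{(T-\rho)^l}{q(\rho)}\,d\rho\lesssim\frac{R^{-l-1}}{q(T)} .
\end{equation}
If $d=1$, the case $l=0$ gives \eqref{flat}.

Let $d\ge2$. Conditions \eqref{mom} read
$$\int_0^1P(y)y^l\,dy=-R^{l+1}\int_0^T\frac{\rho^{d-1}(\rho-T)^l}{F(\rho)}\,d\rho,\qquad 0\le l<M.$$
The Gram matrix of $1,y,\dots,y^{M-1}$ is invertible, and the right-hand sides are $O(T^{d-1}/q(T))$ by \eqref{edge}. Thus $P$ exists, is unique, and $|H|\lesssim1/q(T)$ on $(T,T+1/R]$. It follows that $\int_0^\infty|H(\rho)||\rho-T|^l d\rho\lesssim R^{-l-1}/q(T)$ for $0\le l\le M$.

In polar coordinates,
$$K(x)=(2\pi)^{-d}\int_0^\infty H(\rho)\rho^{d-1}j(\rho|x|)\,d\rho,\qquad j(z)=\int_{S^{d-1}}e^{-iz\omega_1}d\omega .$$
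The Fourier transform of a smooth density on the sphere decays like $z^{-(d-1)/2}$ \cite[Chapter VIII, \S3]{S}. Hence $|j^{(l)}(z)|\le C_lz^{-(d-1)/2}$ for all $z>0$ and $l\ge0$.

By \eqref{mom}, we may subtract from $\rho\mapsto j(\rho|x|)$ its Taylor polynomial of degree $M-1$ at $T$. This function is then bounded by
$$C|\rho-T|^l\,|x|^l\big((\rho\wedge T)|x|\big)^{-(d-1)/2}$$
with $l=M$. Without the subtraction, the same bound holds with $l=0$. On the support of $H$ we have $\rho^{d-1}(\rho\wedge T)^{-(d-1)/2}\lesssim T^{(d-1)/2}$. Therefore, for $x\neq0$,
$$|K(x)|\lesssim\frac{T^{(d-1)/2}R^{-(d+1)/2}}{q(T)}\Big(\frac{|x|}{R}\Big)^{l-(d-1)/2},\qquad l\in\{0,M\}.$$
Take $l=M\ge(d-1)/2$ if $|x|\le R$, and $l=0$ otherwise. As $T^{d-1}/R=T^{d-s}$, we obtain \eqref{flat}.

Now let $d$ and $s$ be arbitrary. L'Hôpital's rule gives
$$\int_{|t|>T}w^{-2}\asymp B(T),\qquad\int_{|t|\le T}q^{-2}\asymp R^dV(T).$$
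The function $\beta^*=(K^*f^*-1)g^*$ vanishes for $|t|\le T$ and is $O(|g^*|)$ elsewhere. The Plancherel and Cauchy--Schwarz inequalities give the two bounds on $\beta$. The added shell, when present, has volume $O(T^{d-s})$, so $\|K\|_2^2\lesssim R^dV(T)$.

For $s>1$, the last two bounds follow from \eqref{flat}. For $s\le1$ we have $R=1$. They then follow from $\|g*f\|_\infty\le\|g^*\|_1\le\sqrt L\,\|1/w\|_2$ and from $\|K\|_\infty^2\le\|K^*\|_1^2\lesssim T^d\|K\|_2^2$. \qed

\subsection{Test densities}

Given $T$, put
$$m=r\wedge s,\qquad\Delta=T^{1-m},\qquad D=T^{(m-1)_+},\qquad\pi_D(x)=D^{-d}\big(1+|x|^2/D^2\big)^{-d}.$$
Note that $1/\Delta\le D\le R$, and that $D=R$ if $r\ge s$.

Fix a real, even, smooth and nonzero function $\zeta_0$ supported in $\{|t|\le1/16\}$. Let $G$ be the probability density proportional to $(\zeta_0^*)^2*\pi_1$, and let $G_\lambda=\lambda^{-d}G(\cdot/\lambda)$. Then $G\gtrsim\pi_1$, and $G_\lambda^*$ is bounded by $1$ and supported in $\{|t|\le1/\lambda\}$. We can thus fix $\kappa\ge1$ such that $\int|G_\lambda^*|^2w^2\le L/2$ for all $\lambda\ge\kappa$.

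The reference density is $\bar g=G_{\kappa D}\in\A$. Since $f$ gives mass at least $1/2$ to a fixed ball and $D\ge1$,
\begin{equation}\label{ref}
\bar g\gtrsim\pi_D,\qquad\bar g*f\gtrsim\pi_D .
\end{equation}

\begin{lemma}\label{pert}
Let $u^*$ be smooth and supported in a set $S\subset\{T/2\le|t|\le2T\}$ of measure $|S|$. Suppose that $|\partial^\alpha u^*|\lesssim AD^{|\alpha|}$ for $|\alpha|\le2d$. Then
$$\sup\frac{|u|}{\pi_D}\lesssim A|S|D^d,\qquad\int|u^*|^2w^2\lesssim A^2|S|\sup_Sw^2,$$
$$\int\frac{|u*f|^2}{\pi_D}\lesssim A^2|S|D^d\Big(\frac RD\Big)^{2d}\sup_Sq^2 .$$
\end{lemma}

\begin{proof}
The Fourier transform of $(1+|x|^2/D^2)^du(x)$ is $O(A)$ and is supported in $S$, which gives the first bound. The second is immediate. By Plancherel's formula, the last integral is at most
$$CD^d\sum_{|\alpha|\le d}D^{-2|\alpha|}\|\partial^\alpha(u^*f^*)\|_2^2.$$
By N2 and Leibniz's rule, $|\partial^\alpha(u^*f^*)|\lesssim AR^{|\alpha|}q$ on $S$.
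\end{proof}

\begin{lemma}\label{two}
Fix $C_1\ge1$. Let $\nu$ be large and $T=T_\nu$. There is a real function $u$, with $u^*$ supported in $\{|t|\ge T-\Delta/2\}$, such that
$$u(0)^2\asymp\psi_\nu,\qquad\|u\|_2^2\asymp T^{m-d}\psi_\nu,$$
and such that for all $|x|\le C_1D$,
$$g_x:=\bar g+u(\cdot-x)\in\A,\qquad\chi^2(g_x*f,\bar g*f)\le1/\nu .$$
\end{lemma}

\begin{proof}
Let $\zeta\ge0$ be smooth, nonzero and supported in $[1/4,1/2]$. For a small constant $c_0$, put
$$u^*(t)=A\,\zeta\Big(\pm\frac{|t|-T}{\Delta}\Big),\qquad A=c_0T^{m-d}\sqrt{\psi_\nu},$$
with the sign $-$ if $r\ge s$ and $+$ if $r<s$. This function is supported in a shell $S$ of thickness $\Delta/4$, with $|S|\asymp T^{d-m}$. The orders of $u(0)$ and $\|u\|_2$ follow.

As $\Delta\le T$, $1/\Delta\le D$ and $|x|\le C_1D$, Lemma \ref{pert} applies to $u(\cdot-x)$. By \eqref{bal}, its three bounds are of the orders
$$c_0D^d\sqrt{\psi_\nu},\qquad c_0^2\,T^{m-r}\,\frac{\sup_Sw^2}{w(T)^2},\qquad\frac{c_0^2}{\nu}\,T^{m-s}\Big(\frac RD\Big)^d\frac{\sup_Sq^2}{q(T)^2}.$$
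The first tends to $0$, because either $D=1$, or $r>1$ and $\psi_\nu=B(T)$ decays faster than any power of $T$. The second is $O(c_0^2)$ by \eqref{der}. The third is $O(c_0^2/\nu)$. Indeed, if $r\ge s$, then $m=s$, $D=R$ and $q\asymp q(T)$ on $S$. If $r<s$, then $q\le q(T)\exp(-cT^{s-r})$ on $S$, which absorbs the powers of $T$.

Finally $\int u=0$, and $u^*$ and $\bar g^*$ have disjoint supports. With \eqref{ref} and $c_0$ small, the lemma follows.
\end{proof}

Write $Q(g,y)=\E_g|\hat g(y)-g(y)|^2$ and take $\nu=n/\ell$ in Lemma \ref{two}. Under $\bar g$, the likelihood ratio of the sample for $g_x$ against $\bar g$ has second moment at most $(1+1/\nu)^n\le e^\ell$. By the Cauchy--Schwarz inequality,
$$|\E_{g_x}\hat g(y)-\bar g(y)|^2\le I\,Q(\bar g,y),\qquad I=e^\ell .$$
If $\hat g$ is linear, the same inequality applied to one observation gives $|\E_{g_x}\hat g(y)-\E_{\bar g}\hat g(y)|^2\le\ell\,\mathrm{Var}_{\bar g}\,\hat g(y)$, so we may take $I=1+\ell$. In both cases we obtain the constrained risk inequality (compare \cite{BL})
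\begin{equation}\label{cri}
|u(y-x)|\le Q(g_x,y)^{1/2}+\big(I\,Q(\bar g,y)\big)^{1/2},\qquad|x|\le C_1D,\quad y\in\R^d .
\end{equation}

\subsection{Proof of Theorem \ref{rates}}

\noindent(i) The upper bounds are given by $\hat g_{U_n}$ and $\hat g_{T_n}$. The pointwise lower bound is \eqref{cri} with $\ell=1$ and $x=y=0$. For the MISE there are two cases.

$\bullet$ If $r<s$, take $L^2$ norms in $y$ in \eqref{cri}, with $\ell=1$ and $x=0$. By \eqref{off}, $\MISE(\hat g)\gtrsim\|u\|_2^2\asymp w(T_n)^{-2}\sim\varphi_n$.

$\bullet$ If $r\ge s$, let $T=U_n$. The shell $\{T-\Delta/2\le|t|\le T-\Delta/4\}$ has thickness at least $1/(4R)$. It therefore contains $2J$ disjoint balls of radius $1/(16R)$ with centres $\pm t_1,\dots,\pm t_J$, where $J\asymp T^{d-s}R^d$. Put
$$u_j^*(t)=A\big[\zeta_0(R(t-t_j))+\zeta_0(R(t+t_j))\big],\qquad A^2=\frac{c_0^2}{nq(T)^2}=c_0^2T^{s-d}\varphi_n,$$
and $g^\omega=\bar g+\sum_j\omega_ju_j$ for $\omega\in\{0,1\}^J$.

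Apply Lemma \ref{pert} to $\sum_j\omega_ju_j$. Its first bound is $O(R^dT^{(d-s)/2}/w(T))=o(1)$ and its second is $O(c_0^2)$. So, for small $c_0$, $g^\omega\in\A$ and $g^\omega\ge\bar g/2$. Now apply the lemma to a single $u_j$, for which $|S|\asymp R^{-d}$. It shows that $\chi^2(g^\omega*f,g^{\omega'}*f)\lesssim A^2q(T)^2=c_0^2/n$ when $\omega$ and $\omega'$ differ in one coordinate.

The laws of neighbouring samples thus have bounded $\chi^2$ divergence. By Assouad's lemma \cite[Theorem 2.12]{T}, the minimax Hamming risk for $\omega$ is at least $cJ$. The $u_j$ are orthogonal, so $\mathcal R_n\gtrsim JA^2R^{-d}\asymp\varphi_n$.

\medskip
\noindent(ii) We first bound the variance of $\hat g_T^{\,0}(0)$ from below when $g=G_\kappa$. Let $K$ be the spherical cut-off kernel. Since $f^*$ is real and does not vanish, $K^*\ge0$. Let $h$ be the convolution square of the indicator of $\{|x|\le1/2\}$. Then $h\lesssim G_\kappa*f$, $h^*\ge0$, and $h^*\gtrsim1$ on the unit ball. Hence
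$$\E_gK(-Y_1)^2\gtrsim\int K^2h=(2\pi)^{-2d}\iint K^*(t)K^*(t')h^*(t-t')\,dt\,dt' .$$
Keep only the pairs with $|t|,|t'|\in[T-1/R,T]$ and $|t-t'|\le1$. Their measure is of order $T^{d-1}R^{-2}$, and $K^*\asymp1/q(T)$ on this shell. Moreover $|\E_gK(-Y_1)|\le\|G_\kappa^*\|_1$ is bounded. So, for large $T$,
\begin{equation}\label{var}
\MSE(\hat g_T^{\,0})\gtrsim\frac{T^{d-1}}{nR^2q(T)^2}=\frac{R^{d-1}V(T)}{n}.
\end{equation}

Let $\nu=n(\ln n)^{-(d-1)(s-1)/r}$, so that $R(T_\nu)^{d-1}\asymp n/\nu$. If $T\ge T_\nu-T_\nu^{1-s}/2$, then \eqref{var} and \eqref{der} give $\MSE(\hat g_T^{\,0})\gtrsim V(T_\nu)/\nu=\psi_\nu$. For smaller $T$, the estimator has the same expectation under the densities $\bar g$ and $\bar g+u$ of Lemma \ref{two}. Under one of them, its squared bias at $0$ is at least $u(0)^2/4\gtrsim\psi_\nu$.

Finally $\psi_\nu\asymp(n/\nu)^\theta\psi_n$, by \eqref{scale} if $r=s$ and by \eqref{off} if $r>s$. \qed

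\subsection{Proof of Theorem \ref{front}}\label{pfront}

In (i) and (ii), let $\nu=n/\ell$ and $T=T_\nu$.

\medskip
\noindent(i) The class $\A$ is translation invariant, so we may centre the ball at $0$. By \eqref{scale}, we can fix $C_1$ in Lemma \ref{two} so that $R_n\le C_1D$, and then $c$ so that $c\,\ell^\theta\psi_n\le u(0)^2/4$.

Suppose that $|x|\le R_n$ and $\MSE_x(\hat g)<c\,\ell^\theta\psi_n$. Then \eqref{cri} with $y=x$ gives $Q(\bar g,x)\ge u(0)^2/(4I)$. Since $\int Q(\bar g,x)dx\le\MISE(\hat g)$, the set where this last inequality holds has measure at most
$$\frac{4I\,\MISE(\hat g)}{u(0)^2}\lesssim\frac{I}{\ell^\theta}\,\frac{\MISE(\hat g)}{\psi_n}.$$
Here $I=e^\ell$ in general, and $I=1+\ell$ for linear estimators.

\medskip
\noindent(ii) Let $Z(x)=\hat g_T(x)-\E_g\hat g_T(x)$ and $v(x)=\E_gZ(x)^2$. By Proposition \ref{up} and \eqref{scale}, there is a constant $C_2$ such that
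$$\|\beta\|_\infty^2\le C_2\psi_\nu,\qquad v(x)\le\sigma^2:=\frac{C_2\psi_\nu}{\ell},\qquad\int v\le\frac{\|K\|_2^2}{n}\lesssim\frac{R^d\psi_\nu}{\ell}\lesssim R_n^d\psi_n .$$
Set $C_0=3\sqrt{C_2}$ and $\tau=2\sqrt{C_2\psi_\nu}=2\sigma\sqrt\ell$. As $|\tilde g^{[\ell]}-\hat g_T|\le C_0\sqrt{\psi_\nu}$, we have $\MSE(\tilde g^{[\ell]})\lesssim\psi_\nu\asymp\ell^\theta\psi_n$.

The value $\tilde g^{[\ell]}(x)$ lies between $\tilde g(x)$ and the point of the interval closest to $g(x)$. The distance from $g(x)$ to the interval is at most $(|Z(x)|-\tau)_+$. Therefore
\begin{equation}\label{clip}
|\tilde g^{[\ell]}(x)-g(x)|^2\le|\tilde g(x)-g(x)|^2+(|Z(x)|-\tau)_+^2 .
\end{equation}
To integrate the last term over $\R^d$, we need a bound proportional to $v(x)$.

Let $\lambda=\sqrt\ell/\sigma$. The variable $\lambda Z(x)$ is a sum of $n$ independent centred terms bounded by $2\lambda\|K\|_\infty/n\lesssim(T^d/\nu)^{1/2}$. This bound tends to $0$: for $s>0$, $T$ is logarithmic in $\nu$, and for $s=0$ we have $T^{2\delta+2\gamma}\asymp\nu$ with $2\delta>d$. Using $e^y\le1+y+y^2$ for $|y|\le1$, and $\lambda^2v(x)\le\ell$, we get
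$$\E_g\cosh(\lambda Z(x))-1\le e^{\lambda^2v(x)}-1\le\lambda^2v(x)e^\ell .$$
Since $\sinh(y_0+y)\ge e^{y_0}y$ for $y_0,y\ge0$, every real $z$ satisfies
$$\cosh(\lambda z)-1=2\sinh^2(\lambda z/2)\ge\tfrac12\lambda^2e^{\lambda\tau}(|z|-\tau)_+^2 .$$
As $\lambda\tau=2\ell$, these two inequalities give $\E_g(|Z(x)|-\tau)_+^2\le2e^{-\ell}v(x)$. Integrating \eqref{clip} proves (ii).

\medskip
\noindent(iii) Let $\Lambda=R_n^d\psi_n/\eta$. By Theorem \ref{rates} and \eqref{link}, $\Lambda\lesssim N_n^{1-\theta}$, so the values of $\ell$ used below are at most $\sqrt n$.

Suppose that $\MISE(\hat g)\le\eta$. If $\Lambda$ exceeds a large constant, apply (i) with $\ell=\frac12\ln\Lambda$. The exceptional set has measure at most $C\Lambda^{-1/2}R_n^d$ and cannot fill the ball. This gives the lower bound. For bounded $\Lambda$, the lower bound follows from Theorem \ref{rates}.

For the upper bound, choose $\tilde g$ with $\MISE(\tilde g)\le(1+\epsilon/2)\mathcal R_n$, and apply (ii) with $\ell=C_3+\ln(2+\Lambda)$. Then
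$$\MISE(\tilde g^{[\ell]})\le\Big(\frac{1+\epsilon/2}{1+\epsilon}+Ce^{-C_3}\Big)\eta\le\eta$$
for $C_3=C_3(\epsilon)$ large enough. \qed

\subsection{Proof of Theorem \ref{dicho}}

$\bullet$ If $r>s$, take $T=T_n\vee U_n$. Compared with \eqref{bal}, neither bias term increases, and by \eqref{off} both variance terms keep their order. If $r<s$, take $T=T_n\wedge U_n$ and exchange the roles of bias and variance. If $d=1$ and $r=s\ge1$, the two equations in \eqref{bal} coincide and $T_n=U_n$.

\medskip
\noindent$\bullet$ In the remaining cases $N_n\to\infty$, and we use Theorem \ref{front}(i) together with \eqref{link}.

Suppose that $\MISE(\hat g)\lesssim\varphi_n$. The exceptional set occupies a fraction $O(e^\ell N_n^{\theta-1})$ of the ball, and $\ell=\frac{1-\theta}{2}\ln N_n$ gives \eqref{a}. For a linear estimator the fraction is $O((\ell/N_n)^{1-\theta})$, and taking for $\ell$ a small multiple of $N_n$ gives \eqref{b}.

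Suppose that $\MSE(\hat g)\lesssim\psi_n$. For a large constant $\ell$, the whole ball is exceptional. Hence $\MISE(\hat g)\gtrsim R_n^d\psi_n$, which is \eqref{c}.

It remains to attain the three bounds. For \eqref{a}, take $\tilde g$ with $\MISE(\tilde g)\sim\mathcal R_n$ and apply Theorem \ref{front}(ii) with $\ell=\ln N_n$. The MISE increases by at most $O(N_n^{-\theta}\varphi_n)=o(\mathcal R_n)$. For \eqref{b} and \eqref{c}, Proposition \ref{up} and \eqref{link} give
$$\MSE(\hat g_{U_n})\lesssim\big(U_n^{d-s}+R_n^{-d}\big)\varphi_n\asymp N_n^\theta\psi_n,$$
$$\MISE(\hat g_{T_n})\lesssim\big(T_n^{s-d}+R_n^d\big)\psi_n\asymp N_n^{1-\theta}\varphi_n,$$
where we used $T^{s-d}\le R(T)^d$. \qed

\end{document}
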